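# On the posterior variance under unidentified transformation models: an exact decomposition and its random limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhong, Yang, Shen, Li and Liu (2024) assess MCMC mixing under unidentified transformation models through the posterior variance of the transformation. Their main theorem expresses this variance as a non-random term plus $O(n^{-1})$, assuming that the fitted Weibull mixture has the true number of components. We correct the theorem and remove that assumption. We first give an exact decomposition of the variance, valid for every data set. For a correctly specified model with censoring, we then find its limit for every number $N$ of surplus components and every stick-breaking mass $c$. The limit changes form at $c=N$, and we determine exactly when it is non-random. For $c<N$ it is random and comes arbitrarily close to zero with positive probability. For $N=0$, no non-random term is accurate beyond order $n^{-1/2}$, while an observable leading term leaves a remainder of order $n^{-1}$ with an explicit constant.

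## 1 Introduction

Our subject is the linear transformation model (Cuzick, 1988)
$$h(y)=\beta^{T}z+\epsilon, \tag{1}$$
in which the increasing function $h$, the coefficient $\beta\in\mathbb R^d$ and the law of $\epsilon$ are all unknown. The data determine them only up to location and scale (Horowitz, 1996).

Zhong et al. (2024) leave the model unidentified. They give $H=e^h$ a spline prior with $K$ coefficients, and model $e^\epsilon$ by a stick-breaking mixture of $L$ Weibull laws. Their Theorem 2 states that, if the true error law has $L$ components with positive weights, then at each knot $s_j$,
$$\mathbb V\{H(s_j)\mid\mathcal D\}=\mathbb V_{\nu_1}(g_{s_j}^{-1})+\mathbb E_{\nu_1}(g_{s_j}^{-2})+O(n^{-1}). \tag{2}$$
Here $\mathcal D$ is a sample of size $n$. The function $g_{s_j}$ involves the hyperparameters, some unobservable constants, and a Weibull shape $\nu_1$ that is integrated against its prior. The leading term is thus non-random, and it serves as a benchmark for Markov chain Monte Carlo (MCMC) output. We know of no later result on this variance, but two general theories bear on it.

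i) In *partially identified models*, the data do not update the prior of the unidentified part given the identified part (Poirier, 1998). When the identified part is regular, the posterior tends to this conditional prior at the truth, which is non-random (Gustafson, 2005; Moon and Schorfheide, 2012). Regularity fails once $L$ exceeds the true number of components.

ii) For *overfitted mixtures*, Rousseau and Mengersen (2011) showed that the prior on the weights governs whether surplus components empty or merge. Ascolani (2026) proved emptying at nearly the rate $n^{-1/2}$ for Dirichlet process location mixtures. Explicit weak limits are known for maximum likelihood (Le et al., 2026) and variational inference (Pham et al., 2026). Watanabe (2009) obtains random posterior limits in singular models through a resolution of singularities. These limit theorems use compact parameter sets and integrable envelopes. Neither is available here, where the likelihood is unbounded and some components have infinite Fisher information for their weight.

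In this article we determine the posterior variance under the priors of Zhong et al. (2024), without truncating their support. The main observation is that a surplus component affects the scale of $H$ through its location, however small its weight. Our contributions are as follows.

- We give an exact decomposition of the variance for every sample size (Theorem 1).
- We derive its limit for every $L$ at least the true order and every stick-breaking mass, including the critical one. We also give a necessary and sufficient condition for the limit to be non-random (Theorem 2).
- When $L$ is the true order, we show that (2) fails and prove the expansion that replaces it (Theorem 3).
- We show that a variance benchmark can reject a perfect sampler and can be matched by a frozen one (Corollary 1).

**Organization.** Section 2 sets out the model and priors. Section 3 states the results and their consequences for MCMC checking. Section 4 discusses their scope. All proofs are in the *Supplement*.

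## 2 Working model and nonparametric priors

### 2.1 Multiplicative error model with censoring

After a known monotone map of the response, Zhong et al. (2024) write (1) as
$$H(y)=\xi\exp(\beta^Tz),\qquad H=\sum_{k=1}^K\alpha_kB_k,\qquad \Pr(\xi>x)=\sum_{l=1}^Lp_l\,e^{-(x/\psi_l)^{\nu_l}}. \tag{3}$$
The I-splines $B_k$ on $[0,\tau]$ (Ramsay, 1988) are linearly independent, continuous, nondecreasing piecewise polynomials of maximal degree $r$. They satisfy $B_k(0)=0$ and $B_k(\tau)=1$, and $\sum_kB_k'$ is bounded away from zero.

Since $H(\tau)<\infty$, the event $\xi e^{\beta^Tz}>H(\tau)$, which we read as $y>\tau$, has positive probability. Hence (3) can generate the data only if such responses are recorded as censored. We allow right censoring, as Zhong et al. do. An uncensored response contributes its density to the likelihood, and a censored one contributes its survival probability.

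### 2.2 Priors and scale-free parameters

The priors are independent. The $\alpha_k$, $\psi_l$ and $\nu_l$ are exponential with rates $\eta$, $\zeta$ and $\rho$, and $\beta$ has density $\pi(\beta)$. The weights follow the truncated stick-breaking law $\mathrm{SB}_L$, in which the first $L-1$ sticks are $\mathrm{Beta}(1,c)$ and the last takes the remaining mass (Ishwaran and James, 2001). Its density on the simplex is
$$\pi(p)=c^{L-1}p_L^{c-1}\prod_{l=1}^{L-1}(p_l+\dots+p_L)^{-1}. \tag{4}$$
The defaults of Zhong et al. are $L=12$ and $c=1$.

Put $a=\alpha/H(\tau)$, $H_a=\sum_ka_kB_k$, $\phi_l=\psi_l/H(\tau)$, and $u_l=(\phi_l,\nu_l)\in\mathcal U=(0,\infty)^2$. Write
$$S_u(x)=e^{-(x/\phi)^\nu},\qquad G=\sum_lp_l\delta_{u_l},\qquad S_G=\int S_u\,dG.$$
The conditional distribution function of the response is
$$F_\theta(y\mid z)=1-S_G\{H_a(y)e^{-\beta^Tz}\},$$
which depends only on $\theta=(a,\beta,p,u_1,\dots,u_L)$. Finally, define
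$$m=K+L,\qquad R=\Big(\eta+\zeta\sum_{l=1}^L\phi_l\Big)^{-1},\qquad U_s=R\,H_a(s)\in[0,1/\eta].$$

## 3 Posterior variance and MCMC checking

### 3.1 Preliminary: an exact decomposition

**Theorem 1 (Exact posterior variance).** *Take any data and any knots for which the posterior is proper. Under the posterior, $T=\eta\sum_k\alpha_k+\zeta\sum_l\psi_l$ is $\mathrm{Gamma}(m,1)$ and independent of $\theta$, and $H(s)=TU_s$. Consequently,*
$$\mathbb V\{H(s)\mid\mathcal D\}=m\{\mathbb E(U_s\mid\mathcal D)\}^2+m(m+1)\,\mathbb V(U_s\mid\mathcal D). \tag{5}$$
*The first term equals $[\mathbb E\{H(s)\mid\mathcal D\}]^2/m$.*

The gamma law is an instance of the conditional law along a group orbit used by Liu and Sabatti (2000). Theorem 1 needs neither a correct model nor censoring. Since $U_s$ is bounded, the variance tends to $mU_*^2$ whenever the posterior of $U_s$ concentrates at a point $U_*$. With surplus components, however, it need not concentrate.

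### 3.2 Scenario with any number of surplus components

For the asymptotic results, the knots, $L$ and the hyperparameters are fixed. We assume the following conditions.

(C1) The observations $X_1,\dots,X_n$ are i.i.d. from the law $P_0$ given by $(a_0,\beta_0,G_0)$. All entries of $a_0$ are positive. The measure $G_0=\sum_{k=1}^{L_0}p_{0k}\delta_{u_{0k}}$ has $L_0\le L$ distinct atoms with positive weights. The censoring time $y^\dagger\in(0,\tau]$ is independent of $(y,z)$, and $\Pr(y^\dagger=\tau)>0$.

(C2) The covariate $z$ is bounded with nonsingular covariance matrix, and $\beta_0\neq0$.

(C3) The prior $\pi(\beta)$ is a continuous, positive probability density.

(C4) Some polynomial piece of $H_0=H_{a_0}$ has degree greater than $r/2$.

Condition (C1) permits $y^\dagger\equiv\tau$. Condition (C4) and the nondegeneracy in (C2) are identification conditions not listed by Zhong et al.; (C4) fails only on a proper linear subspace of coefficients. We put $N=L-L_0$. Their condition (A4) is the case $N=0$.

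To describe the limit, let $f_0$ be the density of $P_0$, and let $f_u$ be the density given by $(a_0,\beta_0,\delta_u)$. The model with exactly $L_0$ components has a free parameter $\vartheta$ of dimension $d_0=K+d+3L_0-2$. Let $\dot\ell$ be its score at the truth and $I$ its information matrix. Write $\|\cdot\|$ for the norm of $L^2(P_0)$, and $g^\perp$ for the residual of $g$ after projection on the entries of $\dot\ell$. Set
$$g_u=(f_u/f_0-1)^\perp,\qquad \ddot g_k=\big(\nabla_u^2f_u/f_0\big)^\perp\Big|_{u=u_{0k}}.$$
The first is defined on $\mathcal U_+=\{u:\nu>\underline\nu/2\}$, where $\underline\nu=\min_k\nu_{0k}$. The second is a $2\times2$ matrix of functions.

Let $\mathbb W$ be a jointly measurable, centered Gaussian process on the mean-zero functions in $L^2(P_0)$, with covariance $\langle g,g'\rangle$. Put $\Lambda(g)=\exp\{\mathbb W(g)-\|g\|^2/2\}$. For surplus atoms $\mathbf u=(u_1,\dots,u_N)$, put
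$$R(\mathbf u)=\Big(\eta+\zeta\sum_{k=1}^{L_0}\phi_{0k}+\zeta\sum_{j=1}^N\phi_j\Big)^{-1},\qquad w(\mathbf u)=R(\mathbf u)^m e^{-\rho\sum_j\nu_j}.$$

We define a random probability measure $\Xi$ for $\mathbf u$. If $c<N$, it lives on $\mathcal U_+^N$, and
$$\Xi(d\mathbf u)\propto w(\mathbf u)\left\{\int\!\!\int_0^\infty \Lambda\Big(t\sum_{j}q_jg_{u_j}\Big)t^{c-1}\,dt\,\mathrm{SB}_N(dq)\right\}d\mathbf u. \tag{6}$$
If $c\ge N$, it lives on the $N$-tuples of true atoms, and
$$\Xi\{(u_{0k_1},\dots,u_{0k_N})\}\propto w(u_{0k_1},\dots,u_{0k_N})\int_{\mathbb R^{2N}}\Lambda\Big(\frac12\sum_jv_j^T\ddot g_{k_j}v_j\Big)dv. \tag{7}$$
For $N=0$ there is only the empty tuple, and $R(\mathbf u)$ equals $R_0=(\eta+\zeta\sum_k\phi_{0k})^{-1}$.

**Theorem 2 (Asymptotic posterior variance).** *Assume (C1) to (C4), and let $N\ge0$ and $c>0$ be arbitrary. Then $\Xi$ is well defined almost surely. As processes in $C[0,\tau]$,*
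$$\mathbb V\{H(\cdot)\mid\mathcal D\}\xrightarrow{\ d\ }H_0(\cdot)^2\,\mathcal V,\qquad \mathcal V=m(\mathbb E_\Xi R)^2+m(m+1)\mathbb V_\Xi R. \tag{8}$$
*Moreover:*

*(a) If $N=0$, then $\mathcal V=mR_0^2$.*

*(b) If $1\le N\le c$, then $\mathcal V$ is almost surely constant if and only if $\phi_{01}=\dots=\phi_{0L_0}$. In that case $\mathcal V=m(\eta+L\zeta\phi_{01})^{-2}$.*

*(c) If $c<N$, then $\Pr(0<\mathcal V<v)>0$ for every $v>0$. In particular, $\mathcal V$ is not constant.*

The two forms of $\Xi$ describe different behavior of the surplus components. In (6), the last $N$ components share a mass $t/\sqrt n$ and their atoms remain diffuse. In (7), the surplus weights vanish more slowly and each surplus atom approaches a true one.

With the defaults $L=12$ and $c=1$, case (c) holds whenever $L_0\le10$. Then no non-random formula describes the posterior variance, even with an $o_P(1)$ error.

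### 3.3 Exactly fitted scenario

For $N=0$ we can go beyond the limit. Let $\dot U_s$ be the gradient of $U_s$ with respect to $\vartheta$ at the truth.

**Theorem 3 (Second-order expansion).** *Assume (C1) to (C4) with $N=0$, and fix $s\in(0,\tau]$. Then $I$ is nonsingular, $\sigma_s^2=\dot U_s^TI^{-1}\dot U_s$ is positive, and*
$$\mathbb V\{H(s)\mid\mathcal D\}=\frac{[\mathbb E\{H(s)\mid\mathcal D\}]^2}{m}+\frac{m(m+1)\sigma_s^2}{n}+o_P(n^{-1}), \tag{9}$$
$$\sqrt n\,\big[\mathbb V\{H(s)\mid\mathcal D\}-mR_0^2H_0(s)^2\big]\xrightarrow{\ d\ }\mathcal N\big(0,\,4m^2R_0^2H_0(s)^2\sigma_s^2\big). \tag{10}$$

By (10), no non-random sequence approximates the variance to within $o_P(n^{-1/2})$. So (2) fails under these conditions, whatever constants are used in $g_{s_j}$. Formula (9) restores the order $n^{-1}$.

**Remark 1.** The leading term also differs from that of (2), for two main reasons.

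- The derivation of (2) restricts the prior density to the scaling orbit without the Jacobian $H(\tau)^{m-1}$. This gives an exponential law in place of a gamma law, and loses the factor $m$.
- It treats $\nu_1$ as unidentified because of the symmetry $H\mapsto H^k$. The spline space is not closed under powers, and under (C4) the shapes of the true components are identified (Lemma A.3).

### 3.4 Consequences for MCMC mixing

The sufficient informativeness criterion of Zhong et al. accepts a run when the within-chain variance of $H(s_j)$ reaches a positive threshold computed from the hyperparameters.

**Corollary 1.** *Fix $s\in(0,\tau]$, and assume (C1) to (C4) in parts (ii) and (iii).*

*(i) Multiplying $(\eta,\zeta)$ by $\lambda>0$ divides the posterior variance of $H(s)$ by $\lambda^2$. It leaves the posterior of $\theta$, and hence all predictions, unchanged.*

*(ii) If $c<N$, then $\liminf_nP_0[\mathbb V\{H(s)\mid\mathcal D\}<v]>0$ for every threshold $v>0$.*

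*(iii) Let $N=0$. Consider the chain that draws $\theta$ once from the posterior and afterwards only redraws $T$. Its predictive values never move. Yet the ratio of its long-run within-chain variance of $H(s)$ to the posterior variance tends to one in probability.*

## 4 Discussion

Our results do not dispute the better mixing that Zhong et al. observe after raising $\zeta$, since that changes the ratio $\zeta/\eta$. They show that the variance of $H(s)$ cannot certify mixing of predictive values. Theorem 1 provides an exact necessary check, because the draws of $T$ must follow $\mathrm{Gamma}(K+L,1)$. It also allows the scale to be integrated out before sampling.

Theorems 2 and 3 assume a correct model with fixed knots and fixed $L$. Data confined to $(0,\tau)$ without censoring make (3) misspecified, and for them we prove only Theorem 1. The same restriction applies to data-dependent knots and to $K$ or $L$ growing with $n$.

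# SUPPLEMENTARY MATERIAL

## A Technical proofs

Below, $C$ and $\kappa$ are positive constants that do not depend on $n$ or $\theta$ and may change between occurrences. We write $\varepsilon=n^{-1/2}$. The law of $z$ is $P_z$, and the law of one observation is $P_\theta$, with density $f_\theta$. Conditions (C1) to (C4) are in force from Section A.2 on.

### A.1 Proof of Theorem 1

Put $\bar\alpha=H(\tau)$, so that $(\alpha,\psi)=\bar\alpha(a,\phi)$. This change of variables has Jacobian $\bar\alpha^{m-1}$. Hence $(\bar\alpha,a,\phi)$ has prior density proportional to $\bar\alpha^{m-1}e^{-\bar\alpha/R}$. Under the prior, $T=\bar\alpha/R$ is therefore $\mathrm{Gamma}(m,1)$ and independent of $\theta$, whose prior is
$$\Pi(d\theta)\propto\pi(\beta)\,\pi(p)\,R^m e^{-\rho\sum_l\nu_l}\,d\theta. \tag{A.1}$$
The likelihood depends only on $\theta$, so the law of $T$ and its independence persist under the posterior. Now (5) follows from $H(s)=TU_s$, $\mathbb ET=m$ and $\mathbb ET^2=m(m+1)$. ∎

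### A.2 Identification and an inverse inequality

Write $f_{a,\beta,u}$ for the one-component density. On uncensored observations, $f_0$ is of order $y^{\underline\nu-1}$. There, each derivative of order $j$ of $f_{a,\beta,u}/f_0$ in the parameters is $O\{y^{\nu-\underline\nu}(1+|\log y|)^j\}$, locally uniformly. On censored observations these derivatives are bounded. Hence
$$(a,\beta,u)\mapsto f_{a,\beta,u}/f_0\in L^2(P_0)\ \text{ is smooth for positive } a \text{ and } u\in\mathcal U_+. \tag{A.2}$$

The first lemma is a version of second-order identifiability (Chen, 1995; Ho and Nguyen, 2016) that allows degenerate components.

**Lemma A.1.** *Let $u_k$ be finitely many distinct points of $\mathcal U$. Let $D_k$ be linear differential operators in $u$ of order at most two, and let $\chi$ be a step function with finitely many jumps. If $\sum_kD_kS_{u_k}(x)+\chi(x)=0$ for almost all $x$ in an interval, then all coefficients of each $D_k$ vanish.*

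*Proof.* The sum over $k$ is analytic on $(0,\infty)$, constant on a subinterval, and tends to zero at infinity. So it vanishes identically.

Use the coordinates $(\lambda,\nu)$ with $\lambda=\phi^{-\nu}$, and put $X=x^\nu$ and $Y=\log x$. Up to nonzero constants, the six derivatives of $S_u$ of order at most two are $S_u$ times
$$1,\quad X,\quad XY,\quad X^2,\quad(\lambda X^2-X)Y,\quad(\lambda X^2-X)Y^2.$$
These are linearly independent. If $D_k\ne0$, then $|D_kS_{u_k}|/S_{u_k}$ therefore lies between a positive constant and a power of $x$, for large $x$. Among such $k$, the term with the lexicographically smallest $(\nu_k,\lambda_k)$ dominates all others as $x\to\infty$. This is a contradiction. ∎

From now on, $x=x(y,z)=H_0(y)e^{-\beta_0^Tz}$.

**Lemma A.2.** *Suppose that $\sum_k\dot a_k=0$ and that, for Lebesgue$\,\times P_z$ almost all $(y,z)$,*
$$xS_{G_0}'(x)\{H_{\dot a}(y)/H_0(y)-\dot\beta^Tz\}+\Psi(x)=0. \tag{A.3}$$
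*Then $\dot a=0$, $\dot\beta=0$, and $\Psi=0$ almost everywhere on an interval.*

*Proof.* Define $\Phi$ on $(0,1]$ by $\Phi\circ H_0=H_{\dot a}/H_0$. It is continuous with $\Phi(1)=0$. It has a finite limit at zero because $H_0'(0)>0$.

Take $z,z'$ in a suitable set of full measure, ordered so that $\lambda=e^{\beta_0^T(z'-z)}\le1$. Comparing (A.3) at equal values of $x$ gives
$$\Phi(\lambda v)-\Phi(v)=\dot\beta^T(z'-z),\qquad 0<v\le1.$$
Letting $v\to0$ shows that the right side is zero, so $\dot\beta=0$ by (C2). Also by (C2), some pair has $\lambda<1$. Then $\Phi(v)=\Phi(\lambda^jv)\to\Phi(0+)$, so $\Phi$ is constant and hence zero. Thus $\dot a=0$, and (A.3) gives the claim on $\Psi$. ∎

Let $Q(t)=\Pr(y^\dagger\ge t)$. Let $\mathcal F$ be the uniformly bounded class of functions
$$\varphi_{s,A}=1\{y\le\min(s,y^\dagger),\ z\in A\}/Q(y),$$
where $s\le\tau$ and $A$ is an open half-space, $\emptyset$ or $\mathbb R^d$. Then $P_\theta\varphi_{s,A}=\int_AF_\theta(s\mid z)\,dP_z$. Put $\|P-P'\|_{\mathcal F}=\sup_{\varphi\in\mathcal F}|P\varphi-P'\varphi|$. We use the Cramér–Wold fact that a finite signed measure vanishing on all half-spaces is zero.

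Suppose that a linear combination of the scores and the $3L_0$ distinct entries of the matrices $\nabla^2f_{u_{0k}}/f_0$ vanishes. Integrating it against the $\varphi_{s,A}$ gives an identity of the form (A.3). Lemmas A.2 and A.1 then show that the combination is trivial. Thus
$$I\text{ is nonsingular, and the }3L_0\text{ distinct entries of the }\ddot g_k\text{ are linearly independent.} \tag{A.4}$$

Fix disjoint closed balls $O_k\subset\mathcal U$ of radius less than one around the $u_{0k}$. Let $O_0$ be the rest of $\mathcal U$. Put $\gamma(u)=|u-u_{0k}|^2$ on $O_k$ and $\gamma=1$ on $O_0$, and define
$$\Delta(\theta)=|a-a_0|+|\beta-\beta_0|+\sum_{k=1}^{L_0}\Big\{|G(O_k)-p_{0k}|+\Big|\int_{O_k}(u-u_{0k})\,dG\Big|\Big\}+\int\gamma\,dG.$$
The mixture part of this loss follows Gassiat and van Handel (2014), who treat location mixtures.

**Lemma A.3 (Inverse inequality).**

*(i) For all $\theta$, $\|P_\theta-P_0\|_{\mathcal F}\ge\kappa\min\{1,\Delta(\theta)\}$.*

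*(ii) Fix $b>\max_k\phi_{0k}$. Put $\mathcal B=\{\max_l\phi_l\le b\}$ and $u_*=(2b,\underline\nu)$, and let $P^t$ have density $(1-t)f_0+tf_{u_*}$. There are $\kappa_b,t_0>0$ such that*
$$\|P_\theta-P^t\|_{\mathcal F}\ge\kappa_b\min\{1,\Delta(\theta)+t\}\qquad\text{for }\theta\in\mathcal B,\ 0\le t\le t_0.$$

*Proof.* We pass to subsequences freely. Any sequence $u_n$ has a subsequence that either converges in $\mathcal U$ or leaves every compact set. In the second case, take limits of $\nu_n$, $\phi_n$ and $\nu_n\log\phi_n$ in the extended real line. Then $S_{u_n}$ tends to a constant or to a single step, locally uniformly away from the jump. So for a sequence $\theta_n$, we may assume that each $S_{u_{ln}}$ has a limit $S^{(l)}$, either Weibull or of this degenerate kind. Write $x_n=H_{a_n}(y)e^{-\beta_n^Tz}$.

**Step 1: if $\|P_{\theta_n}-P_0\|_{\mathcal F}\to0$, then $\Delta(\theta_n)\to0$.**

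For fixed $y$, the function $F_\theta(y\mid\cdot)=\int_0^11\{F_\theta(y\mid\cdot)>v\}\,dv$ is an average of indicators of half-spaces. Hence
$$\int\{F_{\theta_n}(y\mid z)-F_0(y\mid z)\}^2dP_z\le2\|P_{\theta_n}-P_0\|_{\mathcal F}.$$
Along a subsequence, $F_{\theta_n}(y\mid z)\to F_0(y\mid z)$ for all rational $y$ and all $z$ in a set $\mathcal Z$ of full measure. Monotonicity extends this to all $y\in(0,\tau)$. For $z,z'\in\mathcal Z$ it follows that
$$x(y',z')<x(y,z)\quad\Longrightarrow\quad x_n(y',z')<x_n(y,z)\ \text{ for large }n. \tag{A.5}$$

Given $z,z'$, choose $y,y'$ inside the first knot interval so that the premise holds. On that interval each $B_k$ is either positive or identically zero. So $H_a(y')/H_a(y)$ is bounded away from zero uniformly in $a$, and (A.5) bounds $\beta_n^T(z'-z)$ from below. By symmetry and (C2), $\beta_n$ is bounded. We may therefore assume $(a_n,\beta_n)\to(a_*,\beta_*)$.

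Next we solve a functional equation, as in the identification argument of Ridder (1990). Put $\Phi=H_{a_*}\circ H_0^{-1}$. For a pair with $\lambda=e^{\beta_0^T(z'-z)}\le1$, put $\lambda_*=e^{\beta_*^T(z'-z)}$. Applying (A.5) in both directions and using continuity gives
$$\Phi(\lambda v)=\lambda_*\Phi(v),\qquad 0<v\le 1.$$

Choose a pair with $\lambda<1$. Since $\Phi(\lambda^j)=\lambda_*^j>0$, the first polynomial piece of $H_{a_*}$ is nonzero. So $\Phi(v)/v^k$ has a positive finite limit at zero for some integer $k\ge1$. Let $j\to\infty$ in
$$\Phi(\lambda^jv)/(\lambda^jv)^k=(\lambda_*/\lambda^k)^j\,\Phi(v)/v^k.$$
This shows that $\lambda_*=\lambda^k$ and that $\Phi(v)/v^k$ is constant. Since $\Phi(1)=1$, we get $H_{a_*}=H_0^k$, and (C4) forces $k=1$. Hence $a_*=a_0$. Then $\lambda_*=\lambda$ for every pair, so $\beta_*=\beta_0$.

Finally, with $p_l=\lim p_{ln}$, we have $\sum_lp_lS^{(l)}=S_{G_0}$ almost everywhere on an interval. By Lemma A.1, the atoms converging to $u_{0k}$ have total limiting weight $p_{0k}$. No weight remains for the other atoms, so $\Delta(\theta_n)\to0$.

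**Step 2: the local bound.**

Suppose that (i) or (ii) fails. Then there are $\theta_n$ and $t_n\to0$ such that $\delta_n=\Delta(\theta_n)+t_n$ is positive and
$$\|P_{\theta_n}-P^{t_n}\|_{\mathcal F}=o\{\min(1,\delta_n)\}.$$
Here $t_n=0$ in case (i), and $\theta_n\in\mathcal B$ in case (ii). By Step 1, $\delta_n\to0$.

Let $E_k$ be the set of $l$ with $u_{ln}\to u_{0k}$, and let $E_0$ contain the other indices. For $l\in E_0$, $\gamma(u_{ln})$ is eventually bounded away from zero. Consider the quantities
$$a_n-a_0,\qquad\beta_n-\beta_0,\qquad t_n,\qquad p_{ln}\ \ (l\in E_0),$$
$$\sum_{E_k}p_{ln}-p_{0k},\qquad\sum_{E_k}p_{ln}(u_{ln}-u_{0k}),\qquad\sum_{E_k}p_{ln}(u_{ln}-u_{0k})(u_{ln}-u_{0k})^T.$$
The sum of their norms is of exact order $\delta_n$. After division by $\delta_n$, they have subsequential limits $\dot a,\dot\beta,\dot t,\dot p_l,\mu_{k0},\mu_{k1},\mu_{k2}$, not all zero.

By Taylor's formula, the difference of the conditional survival functions of $P_{\theta_n}$ and $P^{t_n}$, divided by $\delta_n$, tends to the left side of (A.3), with
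$$\Psi=\sum_k\Big\{\mu_{k0}+\dot tp_{0k}+\mu_{k1}^T\nabla+\tfrac12\operatorname{tr}(\mu_{k2}\nabla^2)\Big\}S_{u_{0k}}+\sum_{l\in E_0}\dot p_lS^{(l)}-\dot tS_{u_*}.$$
This convergence holds unless $x$ is one of finitely many jump points. So for almost every $y$ it holds $P_z$-almost surely, and it is bounded in $z$. The limit integrates to zero over every half-space, and therefore (A.3) holds.

Lemma A.2 gives $\dot a=0$ and $\dot\beta=0$. In case (ii) no $S^{(l)}$ equals $S_{u_*}$, so Lemma A.1 gives $\dot t=0$; in case (i) this is automatic. The same lemma then gives $\mu_{k0}=0$, $\mu_{k1}=0$ and $\mu_{k2}=0$. The weights sum to one, so $\sum_k\mu_{k0}+\sum_{E_0}\dot p_l=0$. Hence the nonnegative $\dot p_l$ vanish too, a contradiction. ∎

### A.3 Tests and convergence of integrated likelihoods

We combine tests in the manner of Le Cam (1973) with the approach of Ibragimov and Has'minskii (1981) to integrated likelihood ratios.

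Let $\mathbb P_n$ be the empirical measure. The class $\mathcal F$ is a bounded VC-subgraph class. Hence, for every law $P$ of the observations,
$$\mathbb E_P\|\mathbb P_n-P\|_{\mathcal F}\le C\varepsilon \tag{A.6}$$
(van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Hoeffding's inequality, applied to one $\varphi$ attaining half of $\|P-P'\|_{\mathcal F}$, gives
$$P\big(\|\mathbb P_n-P'\|_{\mathcal F}\le\tfrac14\|P-P'\|_{\mathcal F}\big)\le2\exp(-\kappa n\|P-P'\|_{\mathcal F}^2). \tag{A.7}$$

Put $y_n=(n\log n)^{-1/\underline\nu}$. Let $\Omega_{n,M}$ be the event that $\|\mathbb P_n-P_0\|_{\mathcal F}\le M\varepsilon$ and no uncensored response is below $y_n$. Since $P_0(y\le y_n)\le C/(n\log n)$, we have $\liminf_nP_0(\Omega_{n,M})\ge1-C/M$.

Let $\mathcal L_n(\theta)=\prod_i(f_\theta/f_0)(X_i)$. Its prior integral has mean one, so the posterior is almost surely proper. Lemma A.3 and (A.7) yield
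$$\mathbb E_0\{\mathcal L_n(\theta);\Omega_{n,M}\}=P_\theta(\Omega_{n,M})\le C_M\,e_n(\theta),\qquad e_n(\theta)=e^{-\kappa n\min\{1,\Delta(\theta)^2\}}. \tag{A.8}$$
The constant $C_M$ covers the case $\|P_\theta-P_0\|_{\mathcal F}<4M\varepsilon$. Given a normalization $b_n$, call sets $\Theta_n$ *negligible* if $\int_{\Theta_n}e_n\,d\Pi=o(b_n)$. For such sets, (A.8) gives $\int_{\Theta_n}\mathcal L_n\,d\Pi=o_P(b_n)$.

For mean-zero $g\in L^2(P_0)$, put $\Lambda_n(g)=\prod_i\{1+\varepsilon g(X_i)\}$. Then $\mathcal L_n(\theta)=\Lambda_n(g^\theta)$, where $g^\theta=\sqrt n(f_\theta/f_0-1)$. We have
$$\mathbb E_0\Lambda_n(g)\Lambda_n(g')=(1+\langle g,g'\rangle/n)^n,\qquad \mathbb E\Lambda(g)\Lambda(g')=e^{\langle g,g'\rangle}.$$
So for $g,g'$ in a bounded set,
$$\mathbb E_0|\Lambda_n(g)-\Lambda_n(g')|^2+\mathbb E|\Lambda(g)-\Lambda(g')|^2\le C\|g-g'\|. \tag{A.9}$$

**Lemma A.4.** *Let $\mu$ be a $\sigma$-finite measure. Let $g_\omega$ be mean-zero elements of $L^2(P_0)$, $w_\omega$ nonnegative vectors, and $Y_n(\omega)$ nonnegative random vectors, all jointly measurable. Suppose that*

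*(a) $\mathbb E_0|Y_n(\omega)-w_\omega\Lambda_n(g_\omega)|\to0$ for almost every $\omega$;*

*(b) for each $M$, $\mathbb E_0\{|Y_n(\omega)|;\Omega_{n,M}\}$ is bounded by a $\mu$-integrable function not depending on $n$.*

*Then $\int Y_n\,d\mu$ converges in distribution to $\int w_\omega\Lambda(g_\omega)\,d\mu$, which is almost surely finite.*

*Proof.* For fixed $g$, $\max_i|g(X_i)|=o_P(\sqrt n)$. Therefore $\log\Lambda_n(g)=\varepsilon\sum_ig(X_i)-\|g\|^2/2+o_P(1)$, and the finite-dimensional laws of $\Lambda_n$ converge to those of $\Lambda$.

By Egorov's theorem, there are increasing sets $A_j$ of finite measure, exhausting the space up to a null set, on which (a) holds uniformly and $\|g_\omega\|+|w_\omega|$ is bounded. On $A_j$, approximate $g_\omega$ by finitely valued maps and use (A.9). This proves the convergence for integrals over $A_j$.

By (b), the variables $\int Y_n\,d\mu$ are tight. They dominate the integrals over every $A_j$, so the limiting integral is finite by monotone convergence. Also by (b), the integral over the complement of $A_j$ tends to zero in probability as $n\to\infty$ and then $j\to\infty$. The claim follows. ∎

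### A.4 Proof of Theorem 2

**Step 1: local coordinates.**

Fix a small $\delta_0>0$. On $\{\Delta\le\delta_0\}$, the heaviest atom in $O_k$ has weight at least $p_{0k}/(2L)$. Call it the *leader*, and let $\sigma(k)$ be its index. Call the other $N$ indices *surplus*. Up to a null set, this splits $\{\Delta\le\delta_0\}$ into finitely many sets $\Theta_\sigma$.

On $\Theta_\sigma$, use as coordinates the surplus weights, the surplus atoms, and
$$h=\sqrt n\Big((a_k-a_{0k})_{k<K},\ \beta-\beta_0,\ \big(G(O_k)-p_{0k}\big)_{k<L_0},\ \Big(p_{0k}^{-1}\!\int_{O_k}(u-u_{0k})\,dG\Big)_{k\le L_0}\Big).$$
The change of variables is one-to-one and triangular, with Jacobian $\varepsilon^{d_0}\prod_k(p_{0k}/p_{\sigma(k)})^2$.

Let $i=\max_k\sigma(k)$, and put
$$\pi_\sigma=p_L^{c-1}\prod_{l=i+1}^{L-1}(p_l+\dots+p_L)^{-1}\ \text{ if }i<L,\qquad\pi_\sigma=1\ \text{ if }i=L.$$
This depends only on the surplus weights. By (4), $\pi(p)/\pi_\sigma$ is bounded on $\Theta_\sigma$. It tends to a constant $C_\sigma>0$ as $\Delta$ and the surplus weights tend to zero.

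Also, $R^me^{-\rho\sum\nu_l}\le C\prod_l\bar\pi(u_l)$, where $\bar\pi(u)=(1+\phi)^{-m/L}e^{-\rho\nu}$. This function is bounded, and it is integrable because $m>L$. So on $\Theta_\sigma$, (A.1) gives
$$e_n\,d\Pi\le C\varepsilon^{d_0}e^{-\kappa|h|^2}dh\ \pi_\sigma\prod_{l\text{ surplus}}e^{-\kappa\{p_l\gamma(u_l)/\varepsilon\}^2}\bar\pi(u_l)\,du_l\,dp_l. \tag{A.10}$$
Since $\mathcal U$ is two-dimensional,
$$\int e^{-\kappa\{p\gamma(u)/\varepsilon\}^2}\bar\pi(u)\,du\le C\min(1,\varepsilon/p). \tag{A.11}$$

Our normalizations $b_n$ will decay polynomially. Hence $\{\Delta>\delta\}$ is negligible for every fixed $\delta>0$. We now find the limit of
$$\mathbf Z_n=b_n^{-1}\int(1,R,R^2)\,\mathcal L_n\,d\Pi.$$

**Step 2: the case $c<N$.**

Take $b_n=\varepsilon^{d_0+c}$. The factor $\varepsilon^c$ also appears in the evidence lower bound of Ascolani (2026).

If $J=L-i\ge1$, write the last $J$ weights as $\varepsilon t(q_1,\dots,q_J)$, with $q$ in the simplex. By (4),
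$$\pi_\sigma\,dp_{i+1}\cdots dp_L=c^{1-J}\varepsilon^c\,t^{c-1}dt\,\mathrm{SB}_J(dq). \tag{A.12}$$
We claim that, for $t>0$ and $0\le\lambda<\min(J,1+c)$,
$$\int\prod_{j=1}^J\min\{1,(tq_j)^{-1}\}\,\mathrm{SB}_J(dq)\le C_\lambda t^{-\lambda}. \tag{A.13}$$
This is clear for $J=1$. For $J\ge2$, write $q=(V,(1-V)q')$, where $V\sim\mathrm{Beta}(1,c)$ and $q'\sim\mathrm{SB}_{J-1}$ are independent. Split $\lambda=\lambda_1+\lambda_2$ with $0\le\lambda_1<1$ and $0\le\lambda_2<\min(J-1,c)$. By induction, the integral is at most $Ct^{-\lambda}\mathbb E\{V^{-\lambda_1}(1-V)^{-\lambda_2}\}$. This expectation is finite, which proves the claim.

Suppose $i>L_0$. By (A.11), each of the $i-L_0$ surplus indices below $i$ contributes a factor $O(\varepsilon\log n)$ to the integral of (A.10). If $J\ge1$, the last $J$ indices contribute at most
$$C\varepsilon^c\int_0^{1/\varepsilon}t^{c-1-\lambda}dt=O(\varepsilon^\lambda)\qquad\text{for any }0\le\lambda<\min(c,J).$$
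Since $i-L_0+\min(c,J)\ge\min(1+c,N)>c$, the set $\Theta_\sigma$ is negligible.

There remain the $L_0!$ maps $\sigma$ with $i=L_0$. For these, use
$$\omega=(h,t,q,\mathbf u),\qquad d\mu=dh\,t^{c-1}dt\,\mathrm{SB}_N(dq)\,d\mathbf u.$$
Let $Y_n(\omega)$ be the integrand of their total contribution to $\mathbf Z_n$, set to zero outside the range of the coordinates. By (A.8), (A.10) and (A.12), condition (b) of Lemma A.4 holds with the bound
$$C_Me^{-\kappa|h|^2}\prod_je^{-\kappa\{tq_j\gamma(u_j)\}^2}\bar\pi(u_j).$$
This is integrable by (A.11) and (A.13), with $\lambda=0$ for $t\le1$ and $c<\lambda<\min(N,1+c)$ for $t>1$. The same estimates show that, for any value of the constant $\kappa$ in $e_n$,
$$\int e_n\,d\Pi=O(b_n). \tag{A.14}$$

Fix $\omega$, and suppose first that some $\nu_j<\underline\nu/2$. Under $P_\theta$, one observation is uncensored and below $y_n$ with probability at least of order $\varepsilon y_n^{\nu_j}$. As $n\varepsilon y_n^{\nu_j}\to\infty$, we get $P_\theta(\Omega_{n,M})\to0$. By dominated convergence, these $\omega$ contribute $o_P(1)$ to $\mathbf Z_n$. The boundary $\nu_j=\underline\nu/2$ is $\mu$-null.

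Suppose next that $\mathbf u\in\mathcal U_+^N$. Let $\vartheta$ consist of $a$, $\beta$, the leaders' atoms and their renormalized weights. Then $\sqrt n(\vartheta-\vartheta_0)$ converges to $h$ plus a vector depending only on $(t,q,\mathbf u)$. By (A.2),
$$g^\theta\to g_\omega=(h+h')^T\dot\ell+t\sum_jq_jg_{u_j}\quad\text{in }L^2(P_0),$$
where $h'$ does not depend on $h$. The prior and Jacobian factors converge too. By (A.9), condition (a) holds with $w_\omega=Cw(\mathbf u)(1,R(\mathbf u),R(\mathbf u)^2)$.

By orthogonality,
$$\Lambda(g_\omega)=\Lambda\{(h+h')^T\dot\ell\}\,\Lambda\Big(t\sum_jq_jg_{u_j}\Big).$$
The integral of the first factor over $h$ does not depend on $h'$, and it is positive and finite by (A.4). Lemma A.4 now shows that (6) has finite positive mass, and that
$$\mathbf Z_n\xrightarrow{\ d\ }Z\cdot(1,\ \mathbb E_\Xi R,\ \mathbb E_\Xi R^2),\qquad 0<Z<\infty\ \text{ almost surely}. \tag{A.15}$$

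**Step 3: the case $c\ge N$.**

Now $\pi_\sigma\le1$, because $\pi_\sigma\le p_L^{c-(L-i)}$ when $i<L$. Let $\mathcal I_n=[\varepsilon\log n,1/\log n]$. In the integral of (A.10), each surplus index contributes $O(\varepsilon\log n)$. This drops to $O(\varepsilon\log\log n)$ if its weight is outside $\mathcal I_n$, and to $O(\varepsilon)$ if its atom is in $O_0$. Take
$$b_n=\varepsilon^{d_0+N}\sum_\sigma C_\sigma\int_{\mathcal I_n^N}\pi_\sigma\prod_{l\text{ surplus}}\frac{dp_l}{p_l}. \tag{A.16}$$
The terms with $i=L$ show that $b_n$ has exact order $\varepsilon^{d_0+N}(\log n)^N$. So outside a negligible set, every surplus weight is in $\mathcal I_n$ and every surplus atom is in one of the balls $O_k$.

Write the $j$th surplus atom, with index $l$, as
$$u_l=u_{0k_j}+(\varepsilon/p_l)^{1/2}v_j,\qquad du_l=(\varepsilon/p_l)\,dv_j.$$
Use $\omega=(h,k_1,\dots,k_N,v_1,\dots,v_N)$, with Lebesgue and counting measure. The integrand $Y_n(\omega)$ of $\mathbf Z_n$ is then an average over $\sigma$ and the surplus weights, under the probability measure normalized by (A.16). Condition (b) holds with the bound $C_M\exp\{-\kappa(|h|^2+\sum_j|v_j|^4)\}$.

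Fix $\omega$. The following statements hold uniformly over weights in $\mathcal I_n$. The point $\theta$ lies in $\Theta_\sigma$ for large $n$. The surplus atoms tend to $\mathbf u=(u_{0k_1},\dots,u_{0k_N})$, and $p_{\sigma(k)}\to p_{0k}$. The definition of $h$ gives
$$|u_{\sigma(k)}-u_{0k}|=O\{\varepsilon+(\varepsilon/\log n)^{1/2}\}=o(\varepsilon^{1/2}).$$
So the leaders contribute $o(\varepsilon)$ to the second moments of $G$ about the true atoms. A second-order Taylor expansion, justified by (A.2), gives uniformly
$$g^\theta\to(h+h')^T\dot\ell+\frac12\sum_jv_j^T\ddot g_{k_j}v_j\quad\text{in }L^2(P_0),$$
where $h'$ does not depend on $h$.

The limit involves neither $\sigma$ nor the weights. Hence (A.9) gives condition (a) for the average, with $w_\omega$ of the same form as before. Integrating out $h$ as in Step 2 proves (A.15), now with $\Xi$ given by (7). This argument includes $N=0$.

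In both cases, (A.15) and (5) give $\mathbb V\{H(\tau)\mid\mathcal D\}\to\mathcal V$ in distribution. They also give $\Pi(\Delta>\delta\mid\mathcal D)\to0$ in probability for every $\delta>0$. Since $\sup_s|U_s-RH_0(s)|\le C|a-a_0|$, we obtain
$$\sup_s\big|\mathbb V\{H(s)\mid\mathcal D\}-H_0(s)^2\,\mathbb V\{H(\tau)\mid\mathcal D\}\big|=o_P(1).$$
This proves (8) and part (a).

**Step 4: part (b).**

If all $\phi_{0k}$ coincide, then $R$ is constant under $\Xi$, which gives the stated value.

For the converse, put $\Gamma_k=\mathbb W(\ddot g_k)$. By (A.4), these symmetric matrices have a joint Gaussian law with full support. Also by (A.4), $\|\sum_jv_j^T\ddot g_{k_j}v_j\|\ge\kappa\sum_j|v_j|^2$. So the integrals in (7), and hence $\mathcal V$, are continuous functions of $(\Gamma_1,\dots,\Gamma_{L_0})$.

Fix $k$ and set $\Gamma_k=0$. Let every other $\Gamma_{k'}$ be $-t$ times the identity matrix. As $t\to\infty$, dominated convergence shows that $\Xi$ concentrates on $(u_{0k},\dots,u_{0k})$. Thus
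$$\mathcal V\to m(R_0^{-1}+N\zeta\phi_{0k})^{-2}.$$
If two of the $\phi_{0k}$ differ, then $\mathcal V$ is a nonconstant continuous function of a vector with full support. It is therefore not almost surely constant.

**Step 5: part (c).**

Since $R>0$, we have $\mathcal V>0$ almost surely. Take $b$, $\mathcal B$ and $u_*$ as in Lemma A.3(ii). Outside $\mathcal B$ we have $R\le1/(\zeta b)$, so (5) gives
$$\mathbb V\{H(\tau)\mid\mathcal D\}\le m(m+1)\{(\zeta b)^{-2}+\eta^{-2}\,\Pi(\mathcal B\mid\mathcal D)\}.$$
The constant $b$ can be arbitrarily large. By the portmanteau theorem for closed sets, it suffices to prove that
$$\liminf_nP_0\{\Pi(\mathcal B\mid\mathcal D)\le\delta\}>0\qquad\text{for every }\delta>0. \tag{A.17}$$
We show that this event is likely under nearby laws with a small component near $u_*$, and then transfer the bound to $P_0$.

Let $t_*\ge1$ be a large constant. The constants below do not depend on $t_*$, and $n$ is large given $t_*$. Put
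$$P^*=P^{\varepsilon t_*},\qquad\Omega^*=\{\|\mathbb P_n-P^*\|_{\mathcal F}\le\kappa_b\varepsilon t_*/4\}.$$
We have $2n\min(1,\Delta+\varepsilon t_*)^2\ge n\min(1,\Delta^2)+t_*^2$. So Lemma A.3(ii), (A.7) and (A.14) give
$$\int_{\mathcal B}P_\theta(\Omega^*)\,d\Pi\le Ce^{-\kappa t_*^2}b_n.$$

Let $\mathcal A_n$ be the set of $\theta$ such that:

- the last $N$ weights sum to $\varepsilon t$ with $t\in[t_*,t_*+1]$;
- the last $N$ atoms lie in a small closed ball in $\mathcal U_+$, of radius $r_*$, around $u_*$;
- the parameter $\vartheta$ formed by $a$, $\beta$ and the renormalized first $L_0$ components satisfies $|\vartheta-\vartheta_0|\le\varepsilon$.

On $\mathcal A_n$, (A.2) gives $\|P_\theta-P^*\|_{\mathcal F}\le C\varepsilon(1+t_*r_*)$. Choose $r_*$ small and then $t_*$ large, so that this is at most $\kappa_b\varepsilon t_*/8$. By (A.6), $P_\theta(\Omega^*)\ge1/2$ on $\mathcal A_n$ for all large $t_*$. By (A.1) and (A.12), $\Pi(\mathcal A_n)\ge\kappa b_n/t_*$.

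Let $\bar P$ be the law of the sample when $\theta$ is drawn from $\Pi$ conditioned on $\mathcal A_n$. Bayes' formula gives
$$\mathbb E_{\bar P}\{\Pi(\mathcal B\mid\mathcal D);\Omega^*\}\le\frac{1}{\Pi(\mathcal A_n)}\int_{\mathcal B}P_\theta(\Omega^*)\,d\Pi\le Ct_*e^{-\kappa t_*^2}.$$
Fix $t_*$ so large that this is at most $\delta/4$. By Markov's inequality, $\bar P\{\Pi(\mathcal B\mid\mathcal D)\le\delta\}\ge1/4$.

With $t_*$ fixed, (A.2) shows that $\|g^\theta\|$ is bounded on $\mathcal A_n$, uniformly in $n$. The density of $\bar P$ with respect to $P_0^n$ therefore has second moment at most $\sup_{\mathcal A_n}e^{\|g^\theta\|^2}=O(1)$. The Cauchy–Schwarz inequality now gives (A.17). ∎

### A.5 Proof of Theorem 3

The matrix $I$ is nonsingular by (A.4). Since $\partial U_s/\partial\phi_1\neq0$, we have $\sigma_s^2>0$.

Put $D_n=\sqrt n\{U_s-R_0H_0(s)\}$. On each $\Theta_\sigma$ we have $|D_n|\le C|h|$, and $D_n\to\dot U_s^Th$ for fixed $h$. On $\{\Delta>\delta_0\}$, $D_n^2\le Cn$ while $e_n$ is exponentially small. So Step 3 above applies with $(1,D_n^+,D_n^-,D_n^2)$ in place of $(1,R,R^2)$.

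After normalization, $\Lambda(h^T\dot\ell)\,dh$ is the normal law with mean $I^{-1}\mathbb W(\dot\ell)$ and covariance $I^{-1}$. Therefore
$$\mathbb E(D_n\mid\mathcal D)\xrightarrow{\ d\ }\mathcal N(0,\sigma_s^2),\qquad n\,\mathbb V(U_s\mid\mathcal D)\xrightarrow{\ P\ }\sigma_s^2.$$
Substitution in (5) gives (9), and the delta method gives (10). ∎

### A.6 Proof of Corollary 1

Multiplying $(\eta,\zeta)$ by $\lambda$ divides $R$ by $\lambda$ and leaves the normalized prior (A.1) unchanged. With (5), this proves (i). Part (ii) follows from Theorem 2(c) and the portmanteau theorem for open sets.

In (iii), let $\theta^\circ$ be the frozen draw. The long-run within-chain variance is $mU_s(\theta^\circ)^2$. By Section A.5, both it and the posterior variance tend in probability to $mR_0^2H_0(s)^2>0$. ∎
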